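# Learning to Price Vehicle Service with a Finite Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider of one-way vehicle service uses its prices to earn revenue, to keep its vehicles spread over the network, and to learn users' demand. We study these three tasks together in a closed queueing network with $K$ vehicles and unknown linear demand on every link. Regret is measured against the best state-dependent policy that knows the demand. For a fixed network, we prove that the minimax regret over a horizon $T$ has order
$$K^2\ln\left(1+\sqrt T/K^2\right),$$
uniformly over all large $K$ and all $T\ge C_0K^2$. It thus grows like $\sqrt T$ until time $K^4$, and only logarithmically afterwards. The reason is that the price changes needed to balance the fleet also reveal the demand. Our policy attains this rate without knowing $T$, and almost surely stops experimenting after a finite time. The proof rests on estimates for the network's Bellman equation that are uniform in the fleet size.

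## 1 Introduction

In taxi, car-sharing, and bike-sharing services, every sale moves a vehicle. The price on one origin-destination pair, or link, therefore affects the supply on all other links. A provider that does not know users' demand must learn it while managing this coupling.

Yu, Wei, and Berry [1] studied this problem in a steady-state model, where the fleet appears only through a flow balance constraint. Their policy perturbs its prices on every second day, and its cumulative regret over $T$ days is $O(T^{3/4}\sqrt{\ln T})$. They left open how to learn when the vehicles form a closed queueing network, and how small the regret can be.

We answer these two questions together. The literature on pricing with unknown demand suggests that the answer should be $\sqrt T$. Observations at a single price do not identify the slope of a demand curve, so a provider must keep paying for experiments [3, 4]. With a finite fleet, however, the optimal price of a link moves with the vehicle counts. We determine how much this movement is worth for learning.

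### 1.1 Our Work

We consider $K$ vehicles circulating among $N$ locations. Requests follow Poisson processes whose rates are unknown linear functions of the prices. Our contributions are as follows.

**I. Minimax Regret.** We prove upper and lower bounds that match up to constants independent of $K$ and $T$ (Corollary 4.8):

| Horizon | Order of the minimax regret |
|---|---|
| $C_0K^2\le T\le K^4$ | $\sqrt T$ |
| $T\ge K^4$ | $K^2\left(1+\ln(T/K^4)\right)$ |

The threshold has a simple explanation. Keeping the locations stocked requires price changes of order $1/K$. By time $t$, these supply information of order $t/K^2$ about the slopes. Paid experiments would ideally supply information of order $\sqrt t$. The two amounts meet at $t=K^4$.

**II. Policy Design.** Our policy posts the prices that are optimal for its current estimate, and runs a test only if these prices have varied too little. It has no tuning parameter. Its expected total testing time over an infinite horizon is $O(K^2)$.

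**III. Structure of Optimal Prices.** The optimal prices have no closed form. We bound their distance from the steady-state prices, their dispersion on each link, and their sensitivity to the demand parameters. As a by-product, we show that the optimal long-run payoff rate falls short of the steady-state bound by an amount of exact order $K^{-2}$.

As in [1], every pair of locations is linked, and the price cap does not bind at the steady-state optimum. As in the basic models of [6, 7], trips are instantaneous. Our constants depend on $N$.

### 1.2 Related Work

#### 1.2.1 Pricing in Closed Vehicle Networks

With known demand and instantaneous trips, static prices earn a fraction $K/(K+N-1)$ of the optimum [6, 7]. Elmachtoub and Shi [8] found the tight guarantee for static prices, also with travel times. Balseiro *et al.* [9] studied dynamic prices in large hub-and-spoke networks. The mirror backpressure policy of Kanoria and Qian [10] loses $O(K/T+1/K)$ per customer without knowing the arrival rates, but it does not learn users' response to prices. Benjaafar *et al.* [11] studied the learning of prices that keep a vehicle network balanced. To our knowledge, no earlier work determines how the cost of learning depends jointly on the fleet size and the horizon.

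#### 1.2.2 Pricing with Unknown Demand

The $\sqrt T$ rate and the role of uninformative prices were established in [3, 4]. Our lower bound follows Keskin and Zeevi [4] in using the van Trees inequality [12]. Testing only when the price variance is too small is the idea behind controlled variance pricing [5]. Exploration is known to be unnecessary under diverse exogenous covariates [13], and a nondegenerate optimal feedback can give logarithmic regret in linear-quadratic control [14]. In our problem the useful variation must be proved to exist, and it vanishes as $K$ grows.

#### 1.2.3 Learning and Control in Queues

Yang *et al.* [15] studied the tradeoff between regret and queue length in two-sided markets. Chen *et al.* [16] obtained square-root regret, up to a logarithm, for congestion-dependent pricing with a finite menu and nonparametric demand. Our $K^{-2}$ gap is a network counterpart of the square-root tradeoff for a single queue [17, 18]. Our estimates are guided by the work of Lasry and Lions [19] on state-constrained diffusions. We adapt Bernstein's method and Hopf's barrier argument to a nonreversible chain on a discrete simplex.

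## 2 Model

### 2.1 Users' Demand

There are $N\ge2$ locations and a link $e=(i,j)$ for each $i\ne j$. The state $X_t$ lists the number of vehicles at each location, and lies in
$$\mathcal S=\Big\{x\in\mathbb Z_{\ge0}^N:\sum_i x_i=K\Big\}.$$
Link $e=(i,j)$ is *open* at $x$ if $x_i\ge1$, and *closed* otherwise. We write $x+e$ for the state after one vehicle moves from $i$ to $j$.

At price $p_e$, trips on an open link occur at rate
$$\lambda_e(p_e)=\alpha_e-\beta_ep_e .$$
Requests on closed links are lost and unobserved. The provider knows only that $\theta=(\alpha_e,\beta_e)_e$ lies in a compact convex set $\Theta$ with nonempty interior.

### 2.2 Provider's Decisions, Payoff, and Policies

A trip on $e$ earns $p_e-\kappa_e$, where the cost $\kappa_e$ is known. A *policy* $\pi$ chooses prices $p_e(t)\le p_{\max}$ that are predictable with respect to the trip history and an independent random seed. Prices may be negative, but are bounded below by a constant that may depend on the policy. We write $V^\pi(\theta,T)$ for the expected payoff on $[0,T]$ from an arbitrary fixed initial state.

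### 2.3 Performance Metric

#### 2.3.1 Steady-State Prices

The analogue of the problem in [1] is
$$\bar g=\max_p\sum_e\lambda_e(p_e)(p_e-\kappa_e)\quad\text{s.t.}\quad\sum_{j\ne i}\lambda_{ij}(p_{ij})=\sum_{j\ne i}\lambda_{ji}(p_{ji})\ \text{ for all } i .$$
Let $\bar p(\theta)$ be its solution and let $\bar\lambda_e=\lambda_e(\bar p_e)$. We assume that, for all $\theta\in\Theta$ and all $e$,
$$\beta_e>0,\qquad \lambda_e(p_{\max})>0,\qquad m_e:=p_{\max}-\bar p_e>0. \tag{1}$$
For example, (1) holds near $\alpha_e=\beta_e=1$ when $\kappa_e=0$ and $p_{\max}=3/4$.

The optimality conditions give multipliers $\sigma\in\mathbb R^N$, normalized by $\sum_i\sigma_i=0$, with
$$\bar\lambda_e=\beta_e(\bar p_e-\kappa_e+\sigma_j-\sigma_i),\qquad\text{equivalently}\qquad 2\bar\lambda_e=\alpha_e+\beta_e(\sigma_j-\sigma_i-\kappa_e). \tag{2}$$
Flow balance is then a Laplacian system for $\sigma$, so $\sigma$, $\bar p$, and $\bar\lambda$ are smooth in $\theta$. With $b_e=\bar\lambda_e^2/\beta_e$, we have $\bar g=\sum_e b_e$.

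Throughout, $c$ and $C$ denote positive constants that depend only on $N,\Theta,p_{\max}$, and $\kappa$. They may change from line to line. We assume $K\ge K_0$ for a constant $K_0$ of the same kind.

#### 2.3.2 Clairvoyant Policy

Write $\nabla_ef(x)=f(x+e)-f(x)$ and $|\nabla f(x)|=\max_{e\text{ open}}|\nabla_ef(x)|$. Define
$$\mathcal L^pf(x)=\sum_{e\text{ open}}\lambda_e(p_e)\nabla_ef(x),\qquad \ell(x,p)=\sum_{e\text{ open}}\beta_e(p_e-\bar p_e)^2+\sum_{e\text{ closed}}b_e .$$
The function $\ell$ measures the loss relative to $\bar g$. The Bellman equation is
$$\mathcal H[u](x):=\max_{p\le p_{\max}}\{\mathcal L^pu(x)-\ell(x,p)\}=-\Delta\qquad(x\in\mathcal S). \tag{3}$$
On open links, the maximum is attained at
$$p_e^*(x;\theta)=\min\{P_e(x;\theta),p_{\max}\},\qquad P_e(x;\theta)=\bar p_e-\tfrac12\nabla_eu(x).$$
We write $\mathcal L$ for the generator under $p^*$. Completing squares in (3) gives
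$$r(x,p):=\ell(x,p)-\mathcal L^pu(x)-\Delta=\sum_{e\text{ open}}\beta_e\left[(p_e-P_e)^2-(p^*_e-P_e)^2\right]\ge0. \tag{4}$$

**Proposition 2.1.** *Equation (3) has a solution $(u,\Delta)$, unique up to adding a constant to $u$. It satisfies $\Delta\ge0$ and $|\nabla u|\le C$. Both $\Delta$ and $\nabla_eu$ are continuously differentiable in $\theta$. For every policy,*
$$\Big|V^\pi(\theta,T)-T(\bar g-\Delta)+\mathbb E\int_0^Tr(X_t,p(t))\,dt\Big|\le CK. \tag{5}$$

#### 2.3.3 Regret

We compare a policy with the best policy for the true parameter and the given horizon:
$$\operatorname{Reg}^\pi(\theta,T)=\sup_{\pi'}V^{\pi'}(\theta,T)-V^\pi(\theta,T).$$
Since $r\ge0$, with equality at $p^*$, inequality (5) implies
$$\Big|\operatorname{Reg}^\pi(\theta,T)-\mathbb E\int_0^Tr\,dt\Big|\le CK. \tag{6}$$

Table 1 collects the remaining notation.

**Table 1: Key Notations.**

| Symbol | Meaning |
|---|---|
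| $d(x)=\min_ix_i$ | Smallest vehicle count |
| $\omega(x)=1/(1+d(x))$ | Scarcity weight, with $1/K\le\omega\le1$ |
| $x^\circ$ | A fixed state whose coordinates differ by at most one |
| $B(y,R)$ | States within distance $R$ of $y$ in the maximum norm |
| $\Phi(K,T)$ | $K^2\ln(1+\sqrt T/K^2)$ |

## 3 Our Pricing Policy

Our *Test-When-Needed* (TWN) policy runs in epochs. We first describe the estimator used at the end of an epoch, and then the policy and its complexity.

### 3.1 Estimation of Demand Model Parameters

For each link, the first part of an epoch provides an *anchor* $(a_e,\hat\lambda_e)$, consisting of an average price and an average trip rate. A later set of times $I_e$ provides the slope of a line through this anchor. Let $Y_e$ count the trips on $e$, and set
$$J_e=\int_{I_e}(a_e-p_e)^2dt,\qquad \tilde\beta_e=\frac1{J_e}\int_{I_e}(a_e-p_e)(dY_e-\hat\lambda_e\,dt),\qquad\tilde\alpha_e=\hat\lambda_e+\tilde\beta_ea_e. \tag{7}$$
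The estimate is the Euclidean projection of $(\tilde\alpha_e,\tilde\beta_e)_e$ onto $\Theta$. Fixing the anchor first makes the regressor predictable, which avoids a logarithmic loss in the analysis.

### 3.2 Our TWN Policy

**Policy 1: Test-When-Needed.** Choose any $\hat\theta_1\in\Theta$. For $k=1,2,\dots$, let $t_k=2^k$ and run the following epoch.

1. **Stage 1.** Post $p^*(X_{t-};\hat\theta_k)$ until every link has been open for time $t_k$. Let $a_e$ and $\hat\lambda_e$ be the average price and trip rate over the first $t_k$ units of open time of $e$.
2. **Stage 2.** Keep the same pricing rule for time $t_k$. Let $I_e$ be the times in this stage at which $e$ is open.
3. **Stage 3 (test).** If $\min_eJ_e<\sqrt{t_k}$, post $a_e-1$ on every link $e$ until every link has been open for a further time $\sqrt{t_k}$. Add the first $\sqrt{t_k}$ units of this open time to $I_e$.
4. Compute $\hat\theta_{k+1}$ as in Section 3.1.

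Stages 1 and 2 are myopic. At the end of the epoch we always have $J_e\ge\sqrt{t_k}$ for every link.

### 3.3 Complexity of Our Policy

The estimator needs a constant number of running sums per link. By time $T$, the policy solves (3) only $O(\ln T)$ times. Each solution involves $\binom{K+N-1}{N-1}$ states, as does the clairvoyant policy. We make no claim of computational efficiency for large $N$.

## 4 Performance of Our Policy

We bound the estimation error in Section 4.1 and explain the main difficulty in Section 4.2. Section 4.3 resolves it, and Sections 4.4 and 4.5 give the regret bounds. All proofs are in the appendices.

### 4.1 Upper Bound on Estimation Error

**Theorem 4.1.** *Under the TWN policy, let $J_e$ take its value at the end of epoch $k$. For $m\in\{2,4,8\}$ and $1\le n\le t_k$,*
$$\mathbb E\left[\|\hat\theta_{k+1}-\theta\|^m\,\mathbf 1\{\min_eJ_e\ge n\}\right]\le Cn^{-m/2}.$$
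*In particular, $\mathbb E\|\hat\theta_k-\theta\|^m\le Ct_k^{-m/4}$ for all $k$.*

### 4.2 Difficulty of Regret Analysis

A policy that keeps a fixed positive gap to the optimal payoff rate has linear regret. Hence neither a fluid nor a diffusion approximation is enough, and we must work with the exact solution of (3).

General perturbation bounds for Markov decision processes have constants that grow with the state space or the mixing time. They do not give the right dependence on $K$. We need the optimal prices to be about as sensitive to $\theta$ as the steady-state prices. We also need the price of *every* link to vary, even under a slightly wrong estimate.

### 4.3 Maximum Principle-Based Solution

The following three propositions hold for all $\theta\in\Theta$. The first says that large price corrections occur only when some location is nearly empty.

**Proposition 4.2.** *We have $\Delta\le CK^{-2}$, and $|P_e(x;\theta)-\bar p_e(\theta)|\le C\omega(x)$ on every open link.*

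The second says that corrections of order $1/K$ occur in both directions on every link.

**Proposition 4.3.** *We have $\Delta\ge cK^{-2}$. For each link $e$, there are sets $B_e^+,B_e^-\subset\mathcal S$ on which $e$ is open and*
$$\pm(p_e^*-\bar p_e)\ge\frac1{4K}\quad\text{on }B_e^\pm .$$
*For each of these sets $B$, there is a function $U$ with*
$$0\le U\le C\ln K,\qquad|\nabla U|\le C\omega,\qquad\mathcal LU\le-\omega^2+CK^{-2}\mathbf 1_B. \tag{8}$$

Since $\omega\ge1/K$, averaging (8) shows that each set has stationary probability at least $c$. The third proposition compares sensitivities.

**Proposition 4.4.** *On every open link,*
$$\|\partial_\theta P_e(x;\theta)-\partial_\theta\bar p_e(\theta)\|\le C\omega(x)\ln K .$$

### 4.4 Upper Bound on Regret

**Theorem 4.5.** *For all $K\ge K_0$, $T\ge K^2$, and $\theta\in\Theta$,*
$$\operatorname{Reg}^{\rm TWN}(\theta,T)\le C\,\Phi(K,T).$$
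*Over an infinite horizon, the expected total time spent in Stage 3 is at most $CK^2$, and Stage 3 almost surely occurs only finitely often.*

### 4.5 Lower Bound on Regret

Fix an interior point $\theta^0$ of $\Theta$ and a link $e=(i,j)$. Define $\theta^s$ by adding $s$ to $\beta_e$ and $s\bar p_e(\theta^0)$ to $\alpha_e$. This rotates one demand line about its steady-state operating point, so observations at that point say nothing about $s$.

The rotation does move the steady-state price. Following [1, 2], join each pair of locations $k,l$ by a resistor of conductance $\beta_{kl}+\beta_{lk}$. Let $R_{ij}$ be the effective resistance between $i$ and $j$.

**Proposition 4.6.** *At $s=0$,*
$$\frac{d}{ds}\bar p_e(\theta^s)=-\frac{\bar\lambda_e}{2\beta_e^2}(1-\beta_eR_{ij}),\qquad\text{and}\qquad 1-\beta_eR_{ij}\ge\frac{\beta_{ji}}{\beta_{ij}+\beta_{ji}}>0 .$$

By Proposition 4.4, the exact optimal price moves at nearly the same speed in most states. Every good policy must therefore estimate $s$.

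**Theorem 4.7.** *There are constants $c,C_0,K_0>0$, which may also depend on $\theta^0$, with the following property. For $K\ge K_0$, $T\ge C_0K^2$, and $n=\min\{\sqrt T,K^2\}$, every policy satisfies*
$$\sup_{|s|\le n^{-1/2}}\operatorname{Reg}^\pi(\theta^s,T)\ge c\,\Phi(K,T).$$

The lower bound thus holds near every interior parameter, even if the provider knows $T$ and only one scalar is unknown. Combining the two theorems gives our main result.

**Corollary 4.8.** *Uniformly over $K\ge K_0$, $T\ge C_0K^2$, and the initial state,*
$$\inf_\pi\sup_{\theta\in\Theta}\operatorname{Reg}^\pi(\theta,T)\asymp K^2\ln\Big(1+\frac{\sqrt T}{K^2}\Big).$$
*Against the steady-state benchmark, in the same range,*
$$\inf_\pi\sup_{\theta\in\Theta}\left[T\bar g(\theta)-V^\pi(\theta,T)\right]\asymp\sqrt T+\frac T{K^2}.$$

## 5 Conclusion and Future Extensions

We determined the order of the minimax regret for pricing a closed vehicle network with unknown linear demand. The need for perpetual experimentation disappears once the fleet is modeled explicitly. After a time of order $K^4$, balancing the fleet provides enough information, and the regret grows logarithmically.

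Several questions remain. First, positive travel times add vehicles in transit to the state, and our estimates would have to be extended to cover them. Second, we have not determined the dependence on $N$ or the leading constants. Third, our results do not cover small fleets, or horizons shorter than order $K^2$. Fourth, it is open whether a policy that never tests has logarithmic regret.

## References

[1] H. Yu, E. Wei, and R. A. Berry. Learning to price vehicle service with unknown demand. *MobiHoc*, 2020. arXiv:2007.03205.

[2] H. Yu, E. Wei, and R. A. Berry. Analyzing location-based advertising for vehicle service providers using effective resistances. *Proc. ACM Meas. Anal. Comput. Syst.*, 2019.

[3] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

[4] N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 2014.

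[5] A. V. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 2014.

[6] A. Waserhole and V. Jost. Pricing in vehicle sharing systems: Optimization in queuing networks with product forms. *EURO J. Transportation and Logistics*, 2016.

[7] S. Banerjee, D. Freund, and T. Lykouris. Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research*, 2022.

[8] A. N. Elmachtoub and J. Shi. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089, 2026.

[9] S. R. Balseiro, D. B. Brown, and C. Chen. Dynamic pricing of relocating resources in large networks. *Management Science*, 2021.

[10] Y. Kanoria and P. Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Science*, 2024.

[11] S. Benjaafar, X. Gao, X. Shen, and H. Zhang. Online learning for pricing in on-demand vehicle sharing networks. Working paper, 2023.

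[12] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[13] H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

[14] A. Cassel, A. Cohen, and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.

[15] Z. Yang, S. M. Varma, and L. Ying. Near-optimal regret-queue length tradeoff in online learning for two-sided markets. arXiv:2510.14097, 2025.

[16] X. Chen, G. Hong, and Y. Liu. Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534, 2026.

[17] J. Kim and R. S. Randhawa. The value of dynamic pricing in large queueing systems. *Operations Research*, 2018.

[18] T. Qu and S. M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.

[19] J.-M. Lasry and P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. *Mathematische Annalen*, 1989.

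[20] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics*, 1995.

# Appendices

**Outline**

- A. Proof of Proposition 2.1
- B. Proof of Theorem 4.1
- C. Proof of Proposition 4.2
- D. Proof of Proposition 4.3
- E. Proof of Proposition 4.4
- F. Proof of Theorem 4.5
- G. Proofs of Proposition 4.6 and Theorem 4.7
- H. Proof of Corollary 4.8

We use three elementary facts throughout.

**Circulations.** A *circulation* is a vector $\nu=(\nu_e)$, of any signs, whose inflow and outflow at each location $i$ have a common value $\nu_i$. If $f(x)=\sum_if_i(x_i)$ and $d(x)\ge1$, then
$$\sum_e\nu_e\nabla_ef(x)=\sum_i\nu_i\left[f_i(x_i+1)+f_i(x_i-1)-2f_i(x_i)\right]. \tag{9}$$
The vector $\bar\lambda$ is a circulation. Thus $\bar{\mathcal L}=\sum_e\bar\lambda_e\nabla_e$ generates a random walk with zero drift.

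**Paths.** If $|\nabla f|\le\omega$ on $\mathcal S$, then
$$|f(x)-f(x^\circ)|\le C\left(1+\ln(K\omega(x))\right). \tag{10}$$
To see this, move vehicles from a fullest to an emptiest location until the counts differ by at most one. Along this path, $d$ never decreases and increases at least once in every $N$ moves. At most $N$ more moves reach $x^\circ$. Summing $\omega$ along the path gives (10). Also, each point of $B(y,R)$ can be reached from $y$ by at most $NR$ moves inside the ball.

**Martingales.** Suppose a martingale $Z$ starts at zero, has jumps of size at most $C$, and has predictable quadratic variation at most $Cv$, where $v\ge1$. Integrating the Bernstein tail bound for martingales [20] gives
$$\mathbb E\sup_t|Z_t|^m\le Cv^{m/2}\qquad(m=2,4,8). \tag{11}$$

## A Proof of Proposition 2.1

The contribution of an open link to (3) is $H_e(\nabla_eu)$, where
$$H_e(z)=\bar\lambda_ez+\psi_e(z),\qquad\psi_e(z)=\frac{\beta_e}4\left[z^2-\min\{z+2m_e,0\}^2\right].$$
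This function is convex in $z$ and jointly $C^1$ in $(z,\theta)$. Its derivative is the trip rate at the maximizing price:
$$H_e'(z)=\bar\lambda_e+\frac{\beta_e}2\max\{z,-2m_e\}\ge\lambda_e(p_{\max})\ge c .$$

**Step 1: Existence.** Temporarily require $p_e\ge\bar p_e-L$, and discount the reward $-\ell$ at rate $\delta>0$. The value function $u_\delta$ satisfies
$$\max_p\{\mathcal L^pu_\delta-\ell\}=\delta u_\delta\in[-\bar g,0],$$
because $\ell\ge0$ and $\ell(\cdot,\bar p)\le\bar g$.

Let $M$ be the largest value of $\nabla_eu_\delta(x)$. Every move can be reversed, so all these differences are at least $-M$. At a maximizing pair $(x,e)$, use the price $\bar p_e-q$ on $e$ and $\bar p$ elsewhere. For $0<q\le L$, this gives
$$0\ge\Big(\beta_eq-\sum_f\bar\lambda_f\Big)M-\beta_eq^2-\bar g .$$
Fix $q$ so that the coefficient of $M$ is at least one. Then $M\le C$, independently of $K$, $\delta$, and $L\ge q$. For large $L$ the extra price restriction is therefore inactive. A subsequential limit of $(u_\delta-u_\delta(x^\circ),-\delta u_\delta(x^\circ))$ as $\delta\to0$ solves (3), with $\Delta\ge0$ and $|\nabla u|\le C$.

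**Step 2: Uniqueness and smoothness.** Suppose $\sum_{e\text{ open}}a_e(x)\nabla_ew(x)$ is constant in $x$, where all $a_e(x)>0$. Evaluating at a maximum and a minimum of $w$ shows that the constant is zero. Irreducibility then shows that $w$ is constant.

Applied to the difference of two solutions, this proves uniqueness. Applied to the linearization of (3) in $(u,\Delta)$, with $u(x^\circ)=0$, it proves that the linearization is invertible. The implicit function theorem gives the $C^1$ dependence.

**Step 3: Payoff identity.** By (2),
$$\lambda_e(p_e)(p_e-\kappa_e+\sigma_j-\sigma_i)=b_e-\beta_e(p_e-\bar p_e)^2 .$$
Hence, by (4), the payoff rate equals $\bar g-\Delta-r-\mathcal L^p(u+\sigma\cdot x)$. The function $u+\sigma\cdot x$ has oscillation at most $CK$, so Dynkin's formula gives (5). ∎

## B Proof of Theorem 4.1

**Step 1: Lengths of the stages.** By Proposition 2.1, all prices posted by the policy lie in $[-C,p_{\max}]$. Open links thus have rates in $[c,C]$. When $x_i=0$, some link into $i$ is open. Therefore
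$$\mathcal L^p\mathbf 1\{x_i=0\}\le-c\,\mathbf 1\{x_i=0\}+C\,\mathbf 1\{x_i\ge1\}.$$
By Dynkin's formula, a link accumulates open time $s\ge1$ within expected time $Cs$. Conditionally on their pasts, Stages 1 and 2 have expected length at most $Ct_k$, and Stage 3 has expected length at most $C\sqrt{t_k}$.

**Step 2: Error decomposition.** Fix a link and drop its index. Let $M$ be its compensated trip count. Then $\hat\lambda=\alpha-\beta a+\xi$, where $t_k\xi$ is the increment of $M$ over $t_k$ units of open time. By (11), $\mathbb E|\xi|^m\le Ct_k^{-m/2}$.

Put $Z=\int_I(a-p)\,dM$. Substitution in (7) gives
$$\tilde\beta-\beta=\frac ZJ-\frac\xi J\int_I(a-p)\,dt,\qquad\tilde\alpha-\alpha=\xi+a(\tilde\beta-\beta).$$
The set $I$ has length at most $2t_k$. By the Cauchy–Schwarz inequality, on $\{J\ge n\}$ the second term of $\tilde\beta-\beta$ is at most $|\xi|\sqrt{2t_k/n}$ in absolute value.

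**Step 3: The martingale term.** The integrand of $Z$ is bounded and predictable. Its predictable quadratic variation is at most $C$ times the running value of $J$. For each $j\ge0$, stop when this running value reaches $2^{j+1}n$. Then (11) gives
$$\mathbb E\left[|Z/J|^m\mathbf 1\{J\ge n\}\right]\le\sum_{j\ge0}\frac{C(2^{j+1}n)^{m/2}}{(2^jn)^m}\le Cn^{-m/2}.$$
Projection onto $\Theta$ does not increase the error, which proves the first claim. Taking $n=\sqrt{t_k}$ proves the second; for $\hat\theta_1$ it follows from the compactness of $\Theta$. ∎

## C Proof of Proposition 4.2

For a circulation $\nu$, define $G_\nu=-\sum_e\nu_e\nabla_eu$ on $\{d\ge1\}$. Since $|\nabla u|\le C$, equation (3) gives
$$G_{\bar\lambda}=\Delta+\sum_e\psi_e(\nabla_eu)\ge\Delta+c|\nabla u|^2. \tag{12}$$
In Steps 1–3, $\nu$ is a circulation with $\bar\lambda/2\le\nu\le3\bar\lambda/2$.

**Step 1: Differencing the Bellman equation.** Fix $x$ with $d(x)\ge2$. Set
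$$\zeta_e=\max\{\nabla_eu,-2m_e\},\qquad\varepsilon=\max_{e,f}|\zeta_e(x+f)-\zeta_e(x)| .$$
Since $H_e$ is convex and $H_e'$ is $(\beta_e/2)$-Lipschitz,
$$H_e(z')-H_e(z)\ge H_e'(z)(z'-z)+\beta_e^{-1}\left(H_e'(z')-H_e'(z)\right)^2 .$$
All links are open at $x$ and at $x+f$. Subtract (3) at $x$ from (3) at $x+f$, and use $\nabla_f\nabla_e=\nabla_e\nabla_f$. This gives
$$0\ge\mathcal L(\nabla_fu)(x)+\sum_e\frac{\beta_e}4\left(\zeta_e(x+f)-\zeta_e(x)\right)^2 .$$
Multiplying by $\nu_f$ and summing over $f$ yields $\mathcal LG_\nu(x)\ge c\varepsilon^2$.

**Step 2: We show that $|G_\nu(x)|\le C\varepsilon$.** Since $G_\nu$ is bounded, we may assume $\varepsilon<\min_em_e$. We then have the following implication:

> If $\nabla_eu\ge-\varepsilon$ at $x$ or at $x+f$, then $|\nabla_f\nabla_eu(x)|\le\varepsilon$.

Indeed, in this case $\zeta_e\ge-2\varepsilon>-2m_e$ at both points, so $\zeta_e=\nabla_eu$ at both.

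Write $z_{ij}=\nabla_{(i,j)}u(x)$ and $z_{ii}=0$. Either $z_{ij}\ge0$, or $\nabla_{(j,i)}u(x+(i,j))=-z_{ij}>0$. In both cases the implication gives
$$|z_{ij}+z_{ji}|=|\nabla_{(i,j)}\nabla_{(j,i)}u(x)|\le\varepsilon .$$
In particular, each pair of distinct locations $i,j<N$ can be ordered so that $z_{ij}\ge-\varepsilon$. Taking $e=(i,j)$ and $f=(j,N)$ then gives $|z_{iN}-z_{ij}-z_{jN}|\le\varepsilon$.

Consequently, every link satisfies $|z_{ij}-(z_{iN}-z_{jN})|\le2\varepsilon$. The differences $z_{iN}-z_{jN}$ sum to zero against any circulation. This proves the claim, and hence
$$\mathcal LG_\nu\ge cG_\nu^2\qquad\text{on }\{d\ge2\}. \tag{13}$$

**Step 3: Maximum principle.** Let $W(x)=\sum_i(x_i+1)^{-2}$, so that $\omega^2\le W\le N\omega^2$. The rates of $\mathcal L$ differ from $\bar\lambda$ by at most $C|\nabla u|$. By (9), on $\{d\ge2\}$,
$$\mathcal LW\le C\left(W^2+|\nabla u|W^{3/2}\right).$$
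Let $M=\max_{d\ge1}G_\nu/W$, and suppose $M>0$. If the maximum is attained where $d=1$, then $M\le C$. Otherwise, $\mathcal LG_\nu\le M\mathcal LW$ at a maximizer, and (13) gives
$$cM^2W^2\le CM\left(W^2+|\nabla u|W^{3/2}\right). \tag{14}$$

First take $\nu=\bar\lambda$. By (12), $|\nabla u|\le C\sqrt{MW}$. Thus (14) gives $M\le C(1+\sqrt M)$, so $M\le C$. Now (12) yields
$$|\nabla u|\le C\omega,\qquad\Delta\le CW(x^\circ)\le CK^{-2}. \tag{15}$$
Where $d=0$, the gradient bound is already in Proposition 2.1. This proves Proposition 4.2.

**Step 4: Two consequences.** Inserting (15) in (14) gives $G_\nu\le CW$ for every $\nu$ considered above. Take $\nu=\bar\lambda\pm\nu'$ for a small circulation $\nu'$, and use $G_{\bar\lambda}\ge0$. After scaling, every circulation $\nu'$ satisfies
$$\Big|\sum_e\nu'_e\nabla_eu\Big|\le C\|\nu'\|\,\omega^2\qquad\text{on }\{d\ge1\}. \tag{16}$$

For $e=(i,j)$ and $f=(k,i)$, the quantity $\nabla_f\nabla_eu=z_{kj}-z_{ki}-z_{ij}$ is a sum of this form. So $\nabla_eu$ changes by at most $C\omega^2$ under a move into $i$. By reversal, the same holds for a move out of $i$. Every other move is a composition of these two kinds. Hence, for all links $e,f$,
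$$|\nabla_f\nabla_eu|\le C\omega^2\qquad\text{on }\{d\ge3\}. \tag{17}$$
∎

## D Proof of Proposition 4.3

**Lemma D.1.** *Fix $\eta>0$ and $0<\rho\le\eta/2$. Let $d(y)\ge\eta K$ and $B=B(y,\rho K)$. For large $K$, there is a function $U$ that satisfies (8) and $U\le C(1+\ln(K\omega))$. The constants may depend on $\eta$ and $\rho$.*

*Proof.* **Step 1: A logarithmic barrier.** Define
$$F(x)=\sum_i\frac{y_i+1}K\ln\frac{x_i+1}{y_i+1}.$$
The inequality $\ln s\le s-1$ gives $F\le0$. We also have $|\nabla F|\le C\omega$. By (9),
$$-C\omega^2\le\bar{\mathcal L}F\le-c\omega^2\qquad\text{on }\{d\ge1\}.$$
Together with (15), these bounds give $|\mathcal LF|\le C\omega^2$ on all of $\mathcal S$.

Let $0<\epsilon\le1$. Where $d\ge1$, we have $\mathcal H[\epsilon F]\le(-c\epsilon+C\epsilon^2)\omega^2$. Where $d=0$, some link is closed, so $\mathcal H[\epsilon F]\le C\epsilon-\min_eb_e$. We can therefore fix a small constant $\epsilon$ such that
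$$\mathcal H[\epsilon F]\le-c\omega^2\qquad\text{on }\mathcal S. \tag{18}$$
Since $p^*$ attains the maximum in $\mathcal H[u]$,
$$\mathcal L(\epsilon F-u)\le\mathcal H[\epsilon F]-\mathcal H[u]\le\Delta-c\omega^2. \tag{19}$$

**Step 2: An exponential barrier.** Let $x\notin B$. Some location $l$ has $x_l\le y_l-\rho K/N$. Let $j$ maximize $(y_j+1)/(x_j+2)$, and call the maximum $s$. With $c_0=\rho/(2N)$ and $K$ large,
$$s\ge\max\{1+c_0,\ \eta K\omega/2\}.$$
Choose $i$ with $x_i\ge y_i$. Then $i\ne j$, the link $(i,j)$ is open, and $(y_i+1)/x_i\le1+c_0/2$. Hence
$$K\nabla_{(i,j)}F\ge s-1-c_0/2\ge cs\ge cK\omega .$$
Using $e^z-1\ge z+\frac12\max\{z,0\}^2$, we obtain for every $\gamma>0$
$$\mathcal Le^{\gamma F}\ge e^{\gamma F}\omega^2\left(-C\gamma+c\gamma^2\mathbf 1_{\mathcal S\setminus B}\right).$$
Fix $\gamma$ so that the last factor is at least one outside $B$.

**Step 3: Combining the barriers.** Let $U=A_1(\epsilon F-u)-A_2e^{\gamma F}$. By (15) and (19), we can choose a constant $A_1$ such that
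$$A_1\mathcal L(\epsilon F-u)\le-2\omega^2+C_1K^{-2}.$$
Outside $B$, this gives $\mathcal LU\le-\omega^2$ wherever $\omega^2\ge C_1K^{-2}$. At the other points outside $B$, we have $F\ge-C$ and $\omega\ge1/K$. A large constant $A_2$ therefore gives the same inequality there. On $B$ we have $\omega\le C/K$, so $\mathcal LU\le-\omega^2+CK^{-2}$.

Since $F\le0$, we have $|\nabla U|\le C\omega$. The minimum of $U$ is attained in $B$, because $\mathcal LU<0$ elsewhere. Subtracting this minimum and applying (10) completes the proof. ∎

We now prove the proposition. Take $F$ with $y=x^\circ$ and $\eta=1/(2N)$, and let $x'$ minimize $\epsilon F-u$. Then (19) gives $c\,\omega(x')^2\le\Delta$. This proves $\Delta\ge cK^{-2}$.

By (15), it also gives $K\omega(x')\le C$. The minimality of $x'$ and (10) now imply
$$u(x)-u(x^\circ)\le\epsilon F(x)+C\le C-c\ln(K\omega(x)).$$
Thus there is a constant $\eta_1\in(0,1/(4N))$ such that $u(x)\le u(x^\circ)-1$ whenever $d(x)\le2\eta_1K$.

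Fix $e=(i,j)$. Starting at $x^\circ$, move vehicles along $e$ until $x_i=\lceil\eta_1K\rceil$. This takes at most $K$ moves and lowers $u$ by at least one. Hence some state $y^+$ has
$$d(y^+)\ge\eta_1K,\qquad\nabla_eu(y^+)\le-1/K .$$
Moving along $(j,i)$ instead gives a state $y^-$ with $d(y^-)\ge\eta_1K$ and $\nabla_eu(y^-)\ge1/K$.

By (17), for a small constant $\rho\le\eta_1/2$, the function $\nabla_eu$ stays within $1/(2K)$ of $\nabla_eu(y^\pm)$ on $B_e^\pm=B(y^\pm,\rho K)$. The price inequalities follow, since $m_e\ge1/(4K)$ for large $K$. Lemma D.1 supplies the functions $U$. ∎

## E Proof of Proposition 4.4

Let a dot denote differentiation in a unit direction of $\theta$. Normalize $u(x^\circ)=0$ and put $w=\dot u$. We must prove that $|\nabla w|\le C\omega\ln K$.

**Step 1: The linearized equation.** Differentiating (3) gives $\mathcal Lw=-\dot\Delta-f$, where
$$f=\sum_{e\text{ open}}\left[\dot{\bar\lambda}_e\nabla_eu+\dot\psi_e(\nabla_eu)\right]-\sum_{e\text{ closed}}\dot b_e .$$
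Here $\dot\psi_e(z)$ is the derivative at fixed $z$. The formula for $\psi_e$ gives $|\dot\psi_e(z)|\le Cz^2$.

The vector $\dot{\bar\lambda}$ is a circulation, so (15) and (16) give $|f|\le C\omega^2$. Let $\mu$ be the stationary law of $\mathcal L$. Averaging (8) gives $\mu(\omega^2)\le CK^{-2}$. Hence $|\dot\Delta|=|\mu(f)|\le CK^{-2}\le C\omega^2$. After dividing $w$ by a constant, we may assume
$$|\mathcal Lw|\le\omega^2. \tag{20}$$

**Step 2: An interpolation inequality.** Let $S_t$ be the semigroup of $\bar{\mathcal L}$ on the full lattice $\{x\in\mathbb Z^N:\sum_ix_i=K\}$. The numbers of jumps along the links are independent Poisson variables.

If $\Pi$ is Poisson with mean $a$, the laws of $\Pi$ and $\Pi+1$ have $\ell^1$ distance $\mathbb E|\Pi/a-1|\le a^{-1/2}$. So $\|\nabla S_tv\|_\infty\le Ct^{-1/2}\|v\|_\infty$ for bounded $v$. Apply this to the identity
$$v=S_{h^2}v-\int_0^{h^2}S_t\bar{\mathcal L}v\,dt .$$
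For every $h>0$, we obtain
$$\|\nabla v\|_\infty\le C\left(h^{-1}\|v\|_\infty+h\|\bar{\mathcal L}v\|_\infty\right). \tag{21}$$

**Step 3: A local estimate.** We claim that, if $d(x_0)\ge2$,
$$|\nabla w(x_0)|\le C\omega(x_0)\Big(1+\operatorname*{osc}_{B(x_0,d(x_0)/2)}w\Big). \tag{22}$$
Let $R=\lfloor d(x_0)/2\rfloor$ and $M=1+\operatorname{osc}_{B(x_0,R)}w$. Define
$$Q=\max_{x\in B(x_0,R)}\left(R-\|x-x_0\|_\infty\right)|\nabla w(x)| .$$
It suffices to prove $Q\le CM$. Let $x_1$ be a maximizer and put $s=R-\|x_1-x_0\|_\infty$. If $s\le8$, then $Q\le8M$.

Suppose $s>8$. On $B(x_1,s/2)$ we have $\omega\le1/s$ and $|\nabla w|\le2Q/s$. By (15) and (20), on this ball,
$$|\bar{\mathcal L}w|\le\omega^2+C\omega|\nabla w|\le C(1+Q)/s^2 .$$
Take a smooth cutoff $0\le\chi\le1$ that equals one within distance $s/8$ of $x_1$ and vanishes beyond distance $s/4$. We can arrange that its first and second derivatives are $O(1/s)$ and $O(1/s^2)$. Since $\bar{\mathcal L}$ has zero drift, $|\bar{\mathcal L}\chi|\le C/s^2$.

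Put $v=\chi\cdot(w-w(x_1))$, extended by zero. Then $\|v\|_\infty\le M$, and
$$\bar{\mathcal L}v=\chi\bar{\mathcal L}w+(w-w(x_1))\bar{\mathcal L}\chi+\sum_e\bar\lambda_e\nabla_e\chi\,\nabla_ew .$$
This function vanishes outside $B(x_1,s/2)$, so $\|\bar{\mathcal L}v\|_\infty\le C(M+Q)/s^2$. Now (21) gives
$$Q/s\le C_2\left(M/h+h(M+Q)/s^2\right).$$
The choice $h=s/(2C_2)$ yields $Q\le2C_2^2M+(M+Q)/2$. This proves (22).

**Step 4: The oscillation of $w$.** Let $d_0=\lfloor K/N\rfloor$, $D=\{d\ge d_0/4\}$, and $M_D=\operatorname{osc}_Dw$. By (22), $|\nabla w|\le C(1+M_D)/K$ on $B(x^\circ,d_0/2)$. We can therefore fix a constant $\rho\le1/(4N)$ such that
$$\operatorname*{osc}_Bw\le(1+M_D)/2,\qquad B=B(x^\circ,\rho K).$$

Take $U$ from Lemma D.1 for this ball. Outside $B$, inequality (20) gives $\mathcal L(\pm w-2U)>0$. Both functions $\pm w-2U$ thus attain their maxima in $B$. Since $U\ge0$,
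$$\min_Bw-2U\le w\le\max_Bw+2U\qquad\text{on }\mathcal S .$$
On $D$ we have $U\le C$. Hence $M_D\le(1+M_D)/2+C$, so $M_D\le C$. The same display then gives $\operatorname{osc}_{\mathcal S}w\le C\ln K$.

Inequality (22) now proves the proposition where $d\ge2$. Where $d\le1$, we have $\omega\ge1/2$, and the oscillation bound itself suffices. ∎

## F Proof of Theorem 4.5

Write $\delta_k=\|\hat\theta_k-\theta\|$. Let $\mathbb E_k$ denote expectation conditional on the history before epoch $k$.

**Step 1: Drift under a wrong estimate.** Let $\hat{\mathcal L}$ be the generator under the prices $p^*(\cdot;\hat\theta_k)$ and the true demand. Its rates differ by at most $C\delta_k$ from those of the optimal generator for $\hat\theta_k$. For each pair $(B,U)$ that Proposition 4.3 provides for $\hat\theta_k$,
$$\hat{\mathcal L}U\le-\omega^2+C\delta_k\omega+CK^{-2}\mathbf 1_B\le-\tfrac12\omega^2+C\delta_k^2+CK^{-2}\mathbf 1_B. \tag{23}$$
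Dynkin's formula and Step 1 of Appendix B give
$$\mathbb E_k\int_{\text{Stages 1, 2}}\omega^2dt\le C\left(\ln K+t_kK^{-2}+t_k\delta_k^2\right). \tag{24}$$

**Step 2: Cost of an epoch.** Suppose $p_e=\min\{\hat P,p_{\max}\}$ for some number $\hat P$. If $\hat P$ and $P_e$ both exceed the cap, the bracket in (4) is zero. Otherwise $|p_e-P_e|\le|\hat P-P_e|$. In either case the bracket is at most $(\hat P-P_e)^2$.

By Propositions 4.2 and 4.4 and the convexity of $\Theta$, during Stages 1 and 2 we therefore have
$$r\le C\delta_k^2+C\min\{1,\delta_k^2\ln^2K\}\,\omega^2 .$$
In Stage 3 we have $r\le C$. Let $\varrho_k$ be the probability that Stage 3 occurs in epoch $k$. Using (24),
$$\mathbb E\int_{\text{epoch }k}r\,dt\le C(t_k+\ln^3K)\,\mathbb E\delta_k^2+C\sqrt{t_k}\,\varrho_k. \tag{25}$$

**Step 3: Information from balancing.** Let $t_k\ge K^4$. For a small constant $c_2$, on the event $\{\delta_k\le c_2/K\}$ inequality (23) gives
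$$\hat{\mathcal L}U\le-\frac1{4K^2}+CK^{-2}\mathbf 1_B .$$
By Theorem 4.1 with $m=8$, this event fails with probability at most $CK^8/t_k^2$.

Let $\tau_B$ be the time spent in $B$ during Stage 2. Let $Z$ be the increment over that stage of the martingale part of $U(X_t)$. On the event above,
$$CK^{-2}\tau_B\ge\frac{t_k}{4K^2}-C\ln K-Z .$$
By (11), $\mathbb E_kZ^4\le Ct_k^2$. Thus $Z>t_k/(8K^2)$ has probability at most $CK^8/t_k^2$. Also $C\ln K\le t_k/(16K^2)$ for large $K$. By a union bound, with probability at least $1-CK^8/t_k^2$ we have $\tau_B\ge ct_k$ for all the sets $B=B_e^\pm$.

Whatever the anchor $a_e$ is, we have $|p_e-a_e|\ge1/(4K)$ on at least one of the two sets $B_e^\pm$. So there is a constant $c_1\le1$ for which the event
$$\mathcal G_k=\left\{\min_eJ_e\ge c_1t_k/K^2\text{ at the end of Stage 2}\right\}$$
satisfies $\mathbb P(\mathcal G_k^c)\le CK^8/t_k^2$.

Put $A=c_1^{-2}$. If $t_k\ge AK^4$, no test occurs on $\mathcal G_k$, and hence
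$$\varrho_k\le CK^8/t_k^2. \tag{26}$$
For these $k$, Theorem 4.1 and the Cauchy–Schwarz inequality also give
$$\mathbb E\delta_{k+1}^2\le\frac{CK^2}{t_k}+\left(\mathbb E\delta_{k+1}^4\right)^{1/2}\mathbb P(\mathcal G_k^c)^{1/2}\le\frac{CK^2}{t_k}+\frac{CK^4}{t_k^{3/2}}\le\frac{CK^2}{t_k}. \tag{27}$$

**Step 4: Summation.** Epoch $k$ lasts at least $2t_k$, so only epochs with $t_k\le T$ start before $T$. Since $r\ge0$, we may sum (25) over these entire epochs.

By Theorem 4.1, $\sum_k\mathbb E\delta_k^2\le C$. The terms with $\ln^3K$ therefore total at most $C\ln^3K\le CK$. Apart from these terms, an epoch with $t_k\le2AK^4$ costs at most $C\sqrt{t_k}$. By (26) and (27), each later epoch costs at most $CK^2$. With (6) and $T\ge K^2$, we obtain
$$\operatorname{Reg}^{\rm TWN}(\theta,T)\le C\left(K+\min\{\sqrt T,K^2\}+K^2\max\{0,\ln(T/K^4)\}\right)\le C\,\Phi(K,T).$$

Finally, (26) gives $\sum_k\sqrt{t_k}\,\varrho_k\le CK^2$ and $\sum_k\varrho_k<\infty$. The claims about Stage 3 follow from Step 1 of Appendix B and the Borel–Cantelli lemma. ∎

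## G Proofs of Proposition 4.6 and Theorem 4.7

**Proof of Proposition 4.6.** Differentiate (2) at $s=0$. For each link $f=(k,l)$,
$$2\dot{\bar\lambda}_f=\mathbf 1\{f=e\}\,\bar\lambda_e/\beta_e+\beta_f(\dot\sigma_l-\dot\sigma_k).$$
Flow balance at $k$ becomes
$$\sum_{l\ne k}(\beta_{kl}+\beta_{lk})(\dot\sigma_k-\dot\sigma_l)=\frac{\bar\lambda_e}{\beta_e}\left(\mathbf 1\{k=i\}-\mathbf 1\{k=j\}\right).$$
So $\dot\sigma$ is the voltage produced by a current $\bar\lambda_e/\beta_e$ from $i$ to $j$, and $\dot\sigma_i-\dot\sigma_j=R_{ij}\bar\lambda_e/\beta_e$. Hence
$$2\dot{\bar\lambda}_e=(\bar\lambda_e/\beta_e)(1-\beta_eR_{ij}).$$
Differentiating $\bar\lambda_e=\alpha_e-\beta_e\bar p_e$ gives $\dot{\bar\lambda}_e=-\beta_e\dot{\bar p}_e$, which proves the formula. The inequality holds because $R_{ij}$ is at most the resistance $1/(\beta_{ij}+\beta_{ji})$ of the direct resistor. ∎

**Proof of Theorem 4.7.** We have $K\le n\le K^2$. Thus $\theta^s\in\Theta$ for $|s|\le n^{-1/2}$ when $K$ is large. Give $s$ the prior density
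$$h(s)=\sqrt n\cos^2(\pi\sqrt n\,s/2),\qquad|s|\le n^{-1/2}.$$
Its Fisher information is $\int (h')^2/h=\pi^2n$. Below, $\mathbb E$ and $\mathbb P$ include the prior, and $r$, $\ell$, and $P_e$ refer to $\theta^s$. Fix a policy and put $\mathcal R=\mathbb E\int_0^Tr\,dt$.

**Step 1: Small regret limits information.** By (10) and (15), $\operatorname{osc}u\le C\ln K$. Integrating (4) gives, for $t\le T$,
$$\mathbb E\int_0^t\ell\le CtK^{-2}+\mathcal R+C\ln K\le C(n+\mathcal R+t/n).$$
Inequality (18), with $y=x^\circ$, says that $c\omega^2\le\ell-\epsilon\mathcal L^pF$ for all admissible prices. Since $\operatorname{osc}F\le C\ln K$,
$$\mathbb E\int_0^t\omega^2\le C(n+\mathcal R+t/n). \tag{28}$$

Let $\Lambda_t(s)$ be the likelihood ratio of the history up to time $t$ under $\theta^s$ against $\theta^0$. Only the rate on $e$ depends on $s$, and its derivative is $\bar p_e(\theta^0)-p_e$. By the likelihood formula for counting processes,
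$$\partial_s\ln\Lambda_t(s)=\int_0^t\frac{\bar p_e(\theta^0)-p_e}{\lambda_e(p_e)}\,dM_e ,$$
where $M_e$ is the compensated trip count under $\theta^s$. Given $s$, this score has mean zero.

Define the total score $\Xi_t=\partial_s\ln(h\Lambda_t)$. We have $\lambda_e(p_e)\ge c$ and $|\bar p_e(\theta^s)-\bar p_e(\theta^0)|\le Cn^{-1/2}$. Therefore
$$\mathbb E\,\Xi_t^2=\pi^2n+\mathbb E\int_0^t\mathbf 1\{e\text{ open}\}\frac{(\bar p_e(\theta^0)-p_e)^2}{\lambda_e(p_e)}\le C(n+\mathcal R+t/n). \tag{29}$$

**Step 2: Limited information forces regret.** Let $D=\{x:\omega(x)\le c_3/\ln K\}$ for a small constant $c_3$. By Propositions 4.2, 4.4, and 4.6, for large $K$, all $x\in D$, and all $|s|\le n^{-1/2}$, the link $e$ is open and
$$P_e(x;\theta^s)<p_{\max},\qquad\partial_sP_e(x;\theta^s)\le-c .$$
In particular, (4) gives $r\ge\beta_e(p_e-P_e)^2$ on $D$.

For a fixed history, neither $p_e(t)$ nor $X_t$ depends on $s$. The density $h$ vanishes at its endpoints. Integrating by parts in $s$ for each history, and then averaging over histories, gives
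$$\mathbb E\left[\mathbf 1_D(X_t)\left(p_e(t)-P_e(X_t;\theta^s)\right)\Xi_t\right]=\mathbb E\left[\mathbf 1_D(X_t)\,\partial_sP_e(X_t;\theta^s)\right].$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\,r(X_t,p(t))\ge c\,\frac{\mathbb P(X_t\in D)^2}{\mathbb E\,\Xi_t^2}. \tag{30}$$

**Step 3: Each doubling of time costs $cn$.** Put $t_*=n(n+\mathcal R)/4$, and suppose $t_*\le\tau\le T$. For $t\le\tau$, the right sides of (28) and (29) are at most $C\tau/n$. Since $n\ge K$, Markov's inequality gives, for large $K$,
$$\int_0^\tau\mathbb P(X_t\notin D)\,dt\le\frac{C\tau\ln^2K}n\le\frac\tau4 .$$
Hence $\int_{\tau/2}^\tau\mathbb P(X_t\in D)^2dt\ge\tau/8$. By (30),
$$\mathbb E\int_{\tau/2}^\tau r\,dt\ge cn .$$

Sum this over those $\tau=T,T/2,T/4,\dots$ that are at least $t_*$. We obtain
$$\mathcal R\ge cn\ln\frac T{t_*}=cn\left[\ln\frac{4T}{n^2}-\ln\Big(1+\frac{\mathcal R}n\Big)\right].$$
This also holds when $t_*>T$, because the right side is then negative. Since $\ln(1+z)\le z$, rearranging gives
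$$\mathcal R\ge cn\ln(4T/n^2)\ge c\,\Phi(K,T).$$

By (6), the regret averaged over the prior is at least $\mathcal R-CK$. Finally, $\Phi(K,T)\ge n\ln2$ and $n/K\ge\min\{\sqrt{C_0},K_0\}$. The term $CK$ is therefore absorbed when $C_0$ and $K_0$ are large. ∎

## H Proof of Corollary 4.8

The first statement follows from Theorem 4.5 and from Theorem 4.7 at any fixed interior point $\theta^0$.

For the second, (5) and (6) give
$$T\bar g-V^\pi(\theta,T)=T\Delta+\operatorname{Reg}^\pi(\theta,T)+O(K).$$
By Propositions 4.2 and 4.3, $\Delta\asymp K^{-2}$ uniformly on $\Theta$. Considering the cases $T\le K^4$ and $T\ge K^4$ separately shows that
$$T/K^2+\Phi(K,T)\asymp T/K^2+\sqrt T .$$
Since $K\le\sqrt{T/C_0}$, enlarging $C_0$ absorbs the $O(K)$ term. ∎
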